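\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}\newcommand{\bI}{\mathbf I}\newcommand{\bM}{\mathbf M}
\newcommand{\bS}{\mathbf S}\newcommand{\bW}{\mathbf W}\newcommand{\bY}{\mathbf Y}
\newcommand{\bSig}{\boldsymbol\Sigma}\newcommand{\bGa}{\boldsymbol\Gamma}
\newcommand{\E}{\mathbb E}\newcommand{\Pp}{\mathbb P}
\newcommand{\cD}{\mathcal D}\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}\newcommand{\cK}{\mathcal K}
\newcommand{\ep}{\varepsilon}\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\rank}{rank}
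\allowdisplaybreaks

\title{The price of liberating the dimension: almost sure spectral laws
for sample covariance matrices with unrestricted $p$ and $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Marchenko--Pastur and Bai--Yin laws are known along sequences of sizes, for every relative rate of the dimension $p$ and the sample size $n$. We ask whether they hold almost surely for all sizes at once, when the data matrices are corners of one i.i.d.\ array with finite fourth moment. They do not, and we determine what holds instead. We first characterize the sets of pairs $(p,n)$ on which the spectral distribution converges and, under a doubling condition, those on which the largest eigenvalue does. In a region $n^\alpha\le p\le n^\beta$ the latter happens if and only if $\E y^4\log^+|y|<\infty$. We then prove a sharp law of the iterated logarithm for the extreme eigenvalues, uniformly over $1\le p\le n$. Its envelope is explicit; it is universal when the excess kurtosis is nonpositive and has a corner otherwise. Finally, when $p$ is of order $\sqrt{\log\log n}$, the limit points of the spectral distribution fill a sublevel set of a free entropy functional. We apply the results to an identity test in which both $p$ and $n$ may be chosen from the data.

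\medskip\noindent
\textbf{MSC:} Primary 60B20, 60F15; secondary 60F10, 62H15.\\
\textbf{Keywords:} sample covariance matrix; Bai--Yin law; law of the iterated logarithm; free entropy; large deviations.
\end{abstract}

\section{Introduction and motivation}

Modern data sets grow in two directions. Observations accumulate, variables are added, and the number of variables finally analysed may be chosen after the data have been seen. The limit theorems of random matrix theory, in contrast, are usually stated along one prescribed sequence of sizes.

Let $(y_{jk})_{j,k\ge1}$ be independent copies of a real random variable $y$. We assume throughout that
\[
\E y=0,\qquad \E y^2=1,\qquad \E y^4=3+\Delta<\infty .
\]
Let $\bY_{p,n}$ be the upper left $p\times n$ corner of this array, and let $F^{\bA}$ denote the empirical spectral distribution (ESD) of a symmetric matrix $\bA$. Transposition preserves the nonzero singular values, so we may take $p\le n$. The classical results cover two scenarios.
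\begin{itemize}
\item If $p/n\to c\in(0,1]$, the ESD of $n^{-1}\bY\bY^T$ tends to the Marchenko--Pastur (M-P) law \cite{MP}, and the extreme eigenvalues tend to the ends of its support \cite{YBK,BY93}.
\item If $p\to\infty$ and $p/n\to0$, the ESD of $(\bY\bY^T-n\bI)/\sqrt{pn}$ tends to the semicircle law \cite{BY88}, and the largest eigenvalue tends to $2$ \cite{CP}.
\end{itemize}

Yin \cite{Yin} proposed to treat all scenarios together through $\bS_{p,n}=\bY_{p,n}\bY_{p,n}^T/\nu_{np}$, where $\nu_{np}=(\sqrt p+\sqrt n)^2$. That paper gives an almost sure limit for the ESD and a central limit theorem for linear spectral statistics, with no condition linking the rates of $p$ and $n$. With $c_{n1}=p/\nu_{np}$ and $c_{n2}=n/\nu_{np}$, the M-P support for $\bS_{p,n}$ has centre $c_{n1}+c_{n2}$ and half-width $2\sqrt{c_{n1}c_{n2}}$. It shrinks to a point when $p/n\to0$. To see the shape of the spectrum in every scenario, we magnify it and study
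\[
\bB_{p,n}=\frac{\bS_{p,n}-(c_{n1}+c_{n2})\bI}{\sqrt{c_{n1}c_{n2}}}
=\frac{\bY_{p,n}\bY_{p,n}^T-(n+p)\bI}{\sqrt{pn}} .
\]
The classical laws then say that $\lmax(\bB_{p,n})$ is close to $2$ and that $F^{\bB_{p,n}}$ is close to $\rho_{p/n}$, where
\[
\rho_c(dx)=\frac{\sqrt{4-x^2}}{2\pi(1+c+\sqrt c\,x)}\,dx,\qquad |x|<2,\quad 0\le c\le1 .
\]

Once $p$ is freed from $n$, these matrices form a two-parameter family on one probability space. \emph{Do the spectral laws hold almost surely for all large $p$ and $n$ simultaneously? If not, what replaces them?} We find three obstructions and describe each exactly.
\begin{itemize}
\item Four moments no longer suffice at the edge, even when $p$ and $n$ are polynomially related. The correct condition is $\E y^4\log^+|y|<\infty$.
\item When $p\asymp\log\log n$, the largest eigenvalue oscillates over an explicit interval.
\item When $p\asymp\sqrt{\log\log n}$, the ESD itself oscillates over a compact set of laws described by free entropy. For more slowly growing $p$, every law is a limit point.
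\end{itemize}

The closest earlier results on almost sure oscillations are the laws of fractional logarithm for Wigner minors \cite{PZ,BCEHK} and, recently, for nested sample covariance matrices \cite{Yang}. The last of these works on the Tracy--Widom scale, along one path with $p/n\to c>0$, and assumes all moments. Howard et al.\ \cite{HRMS} give time-uniform upper bounds of iterated logarithm type for covariance estimation with bounded observations of a given dimension. We know of no earlier sharp envelope that is uniform in the dimension, and of no earlier description of the cluster set of the ESD. Extra logarithmic moments are familiar from multi-indexed sums \cite{Smythe,Wichura}, and the passage from deviation bounds to cluster sets by geometric blocking goes back to Strassen \cite{Strassen}. Our Gaussian computations build on \cite{BAG,BDG,GM,GZ,Maida}.

Section 2 states the results and Section 3 applies them to testing. Section 4 contains the proofs, Section 5 lists the quoted results, and Section 6 concludes. The Gaussian computations are placed in two appendices.

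\section{Main results}

Put $\kappa=\Var(y^2)=\Delta+2$, $\bar\kappa=\max(\kappa,2)$ and $\ell_n=\log\log(n\vee3)$. We metrize weak convergence by
\[
d(\mu,\mu')=\int\big|\mu((-\infty,x])-\mu'((-\infty,x])\big|\,\frac{dx}{1+x^2}.
\]

\subsection{Where the classical laws hold}

A \emph{framework} is an infinite set $\cR$ of pairs $p\le n$ containing finitely many pairs for each $p$. For powers of two $P\le N$, the \emph{box} $(P,N)$ is $[P,2P)\times[N,2N)$. Let $\cD$ be the set of boxes that meet $\cR$, and define
\[
w(P)=\#\{N:(P,N)\in\cD\},\qquad V(t)=\sum_{(P,N)\in\cD,\ PN<t}PN .
\]

\begin{thm}\label{th1}
Let $\cR$ be a framework.
\begin{enumerate}
\item[(a)] $d(F^{\bB_{p,n}},\rho_{p/n})\to0$ almost surely along $\cR$ if and only if $\log^+w(P)=o(P^2)$.
\item[(b)] Suppose that $V(2t)=O(V(t))$ as $t\to\infty$. Then $\lmax(\bB_{p,n})\to2$ almost surely along $\cR$ if and only if
\[
\log^+w(P)=o(P)\qquad\text{and}\qquad \E V(y^4)<\infty .
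\]
In that case $\lambda_{\min}(\bB_{p,n})\to-2$ almost surely as well.
\end{enumerate}
Without the doubling assumption, the sufficiency in (b) holds with the moment condition ``$\E V(Cy^4)<\infty$ for all $C$'', and the necessity holds with ``$\E V(y^4/200)<\infty$''.
\end{thm}

Three cases show how the criterion works.
\begin{itemize}
\item On a path that is nondecreasing in both coordinates, $V(t)\le2t$. No moment beyond the fourth is needed.
\item On $\{n^\alpha\le p\le n^\beta\}$ with $0<\alpha<\beta\le1$, we have $V(t)\asymp t\log t$. The largest eigenvalue tends to $2$ if and only if $\E y^4\log^+|y|<\infty$.
\item On $\{p\le n\le f(p)\}$ with $f(p)\ge p$ nondecreasing, the conditions on $w$ become $\log\log f(p)=o(p^2)$ for the ESD and $\log\log f(p)=o(p)$ for the edge.
\end{itemize}

\begin{remark}
A single nonmonotone sequence $n=n(p)$ can meet every box with $P^2\le N\le P^3$. For corners of one array, the almost sure statement of \cite[Theorem 1]{CP} therefore needs some regularity of $n(p)$; monotonicity is enough. The probability bound of \cite[Theorem 2]{CP}, which we use, is not affected.
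\end{remark}

\subsection{A law of the iterated logarithm in all dimensions}

For $x\ge2$ let $I(x)=\frac12\int_2^x\sqrt{t^2-4}\,dt$. If $\Delta\le0$, set $J=I$. If $\Delta>0$, let $\gamma=1+2/\Delta$ and, for $x\ge2\sqrt\gamma$,
\[
\theta_x=\frac{x+\sqrt{x^2-4\gamma}}{2\gamma},\qquad
\widetilde I(x)=\frac{I(x)}2+\frac{x^2}8-\frac{x\theta_x}4+\frac{\log\theta_x}2 .
\]
Appendix A shows that $I=\widetilde I$ at exactly one point $x_*>2\sqrt\gamma$. We set $J=I$ on $[2,x_*]$ and $J=\widetilde I$ on $[x_*,\infty)$. In both cases $J$ is an increasing homeomorphism of $[2,\infty)$ onto $[0,\infty)$. Its inverse $\psi$ satisfies
\begin{equation}\label{psi}
\psi(0)=2,\qquad \psi(\tau)\sim\sqrt{2\bar\kappa\tau}\quad(\tau\to\infty),\qquad \psi(\tau)^2\asymp1+\tau .
\end{equation}

\begin{thm}\label{th2}
(a) Let $p=p(n)$ satisfy $\ell_n/p\to\tau\in(0,\infty)$. Almost surely, the set of limit points of $\lmax(\bB_{p,n})$ is $[2,\psi(\tau)]$. The same holds for $-\lambda_{\min}(\bB_{p,n})$.

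(b) Almost surely,
\[
\limsup_{n\to\infty}\ \max_{1\le p\le n}\frac{\|\bB_{p,n}\|}{\psi(\ell_n/p)}=
\begin{cases}1,&\text{if }\E y^4\log^+|y|<\infty,\\ \infty,&\text{otherwise.}\end{cases}
\]
\end{thm}

By (a), the envelope in (b) is attained at every finite positive value of $\ell_n/p$. For $p\gg\ell_n$ it reduces to the Bai--Yin constant $2$. For $p=1$ and $\Delta\ge0$ it is the Hartman--Wintner envelope of $n^{-1/2}\sum_k(y_{1k}^2-1)$.

\begin{remark}
All laws with $\Delta\le0$ share one envelope, given by $\psi(\frac12\sinh2t-t)=2\cosh t$. For $\Delta>0$ the envelope follows this curve up to $\tau=J(x_*)$, has a corner there, and is strictly larger afterwards. In the proof, the second branch comes from one abnormally large sample variance. A related transition for sub-Gaussian Wigner matrices appears in \cite{CDG}.
\end{remark}

\subsection{The cluster set of the ESD}

Write $m_k(\mu)=\int x^kd\mu$. The free entropy functional of \cite{BAG} is
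\[
\cI(\mu)=\frac{m_2(\mu)}4-\frac12\iint\log|x-x'|\,d\mu(x)d\mu(x')-\frac38 ,
\]
with $\cI(\mu)=\infty$ if $m_2(\mu)=\infty$. For $\Delta\le0$ define
\[
\cI_\Delta(\mu)=\cI(\mu)+\frac{|\Delta|}{4\kappa}\,m_1(\mu)^2 .
\]
When $\kappa=0$, the last term means $0$ for centred $\mu$ and $\infty$ otherwise. For $\Delta>0$, let $\cI_\Delta$ be the lower semicontinuous envelope of
\begin{equation}\label{Iplus}
\mu\longmapsto\inf_\nu\Big\{\cI(\mu\,|\,\nu)+\frac{m_2(\nu)}{2\Delta}\Big\}.
\end{equation}
Here $\nu$ ranges over finitely supported laws, and $\cI(\cdot\,|\,\nu)$ is the Guionnet--Zeitouni rate function of Lemma \ref{qbulk}. Since $\cI(\cdot\,|\,\delta_0)=\cI$, we have $\cI_\Delta\le\cI$ on centred laws for every $\Delta$.

\begin{thm}\label{th3}
Let $p=p(n)\to\infty$ and $\ell_n/p^2\to\tau\in(0,\infty]$. If $\tau<\infty$, then almost surely the sequence $F^{\bB_{p,n}}$ is relatively compact and its set of limit points is
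\[
\{\mu:\cI_\Delta(\mu)\le\tau\}.
\]
If $\tau=\infty$, then almost surely every probability measure on $\mathbb R$ is a limit point.
\end{thm}

\section{Statistical application: an identity test with free $p$ and $n$}

Suppose that in dimension $p$ we observe $\bGa_p\bY_{p,n}$, where $\bGa_p$ is a nonrandom $p\times p$ matrix. Let $\bSig_p=\bGa_p\bGa_p^T$ and $\widehat\bSig_{p,n}=n^{-1}\bGa_p\bY_{p,n}\bY_{p,n}^T\bGa_p^T$. To test $H_0:\bSig_p=\bI$ for all $p$, we scan all dimensions with
\[
T_n=\max_{p\le n}\frac{\|\widehat\bSig_{p,n}-(1+p/n)\bI\|}{u_{p,n}},\qquad u_{p,n}=\sqrt{p/n}\;\psi(\ell_n/p).
\]

\begin{thm}\label{th4}
Assume $\E y^4\log^+|y|<\infty$. Under $H_0$, $\limsup T_n=1$ almost surely. If $p_n=o(n)$ and $\liminf\|\bSig_{p_n}-\bI\|/u_{p_n,n}\ge b$, then $\liminf T_n\ge b-1$ almost surely.
\end{thm}

Thus the rule ``reject when $T_n>1+\ep$'' makes only finitely many false rejections over all sample sizes and dimensions. By Theorem \ref{th2}(a), no smaller continuous function can replace $\psi$ for all $\ep$. If $\psi$ is replaced by the classical constant $2$, then $\limsup T_n=\infty$ under $H_0$, even for Gaussian data.

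\section{Proof of main theorems}

Below, $\ep\in(0,1)$, and constants may depend on $\ep$ and on the law of $y$. Set
\[
\bM_{p,n}=\bY_{p,n}\bY_{p,n}^T-n\bI,\qquad \bA_{p,n}=\bM_{p,n}/\sqrt{pn}=\bB_{p,n}+\sqrt{p/n}\,\bI .
\]
Let $\bW_p$ be a symmetric $p\times p$ matrix with independent centred Gaussian entries, of variance $1/p$ above the diagonal and $\kappa/p$ on it. For $\kappa=2$ this is the GOE matrix $\bG$.

The metric $d$ is the $1$-Wasserstein distance between the images under $\arctan$. For symmetric $p\times p$ matrices, the rank and Hoffman--Wielandt inequalities therefore give
\begin{equation}\label{metric}
d(F^{\bA},F^{\bA'})\le\min\Big\{\frac{\pi\rank(\bA-\bA')}p,\ \frac{\|\bA-\bA'\|_F}{\sqrt p}\Big\},\qquad d(F^{s\bA},F^{\bA})\le|\log s|.
\end{equation}
By interlacing, deleting $j$ rows and the corresponding columns moves the ESD by at most $\pi j/p$.

Our error terms are
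\[
r(p,n)=n^{-1/30}+\frac{a(pn)}p,\qquad h_\delta(p,n)=pn\,\Pp(y^4>\delta pn),
\]
where $a(t)=\E\min\{t,(1+y^2)^3/\sqrt t\}$. Changing $p$ and $n$ by bounded factors changes $r$ by a bounded factor, and leaves $h_\delta$ below $Ch_{\delta'}$ for some $\delta'>0$. Splitting the sum at $2^m=(1+y^2)^2$ gives $\sum_{m\ge0}a(2^m)\le C\E(1+y^2)^2$. Hence $a$ is bounded, and
\begin{equation}\label{sums}
\sum_{\text{all boxes}}r(P,N)<\infty,\qquad \sum_{(P,N)\in\cD}h_\delta(P,N)=\E V(y^4/\delta).
\end{equation}
Call a family of boxes \emph{sparse} if each value of $PN$ occurs in it a bounded number of times. For such a family $V(t)=O(t)$, so the second sum is finite. Call a box \emph{thin} if $P\le N^{1/21}$, and \emph{thick} otherwise.

The proof has four steps.
\begin{itemize}
\item \textbf{Step 1:} Find the large deviations of $\bW_p$ at speeds $p$ and $p^2$.
\item \textbf{Step 2:} In thin boxes, couple $\bA_{p,n}$ with $\bW_p$, with errors controlled by \eqref{sums}.
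\item \textbf{Step 3:} Bound the spectrum simultaneously over a whole box.
\item \textbf{Step 4:} Show that deviations with nonsummable probabilities recur.
\end{itemize}

\subsection{The Gaussian model}

The following is proved in Appendices A and B.

\begin{prop}\label{gauss}
(a) For $x>2$, $p^{-1}\log\Pp(\lmax(\bW_p)>x)\to-J(x)$.

(b) There are $C$ and $\eta\in(0,1)$ such that, for all $p\ge1$ and $\ell\ge0$,
\[
\Pp\big(\|\bW_p\|>(1+\ep)\psi(\ell/p)\big)\le Ce^{-(1+\eta)\ell-\eta p}.
\]

(c) $F^{\bW_p}$ satisfies a large deviation principle (LDP) with speed $p^2$ and good rate function $\cI_\Delta$.

(d) For large $p$, $\Pp(d(F^{\bW_p},\rho_0)>\ep)\le e^{-cp^2}$. For $0<\tau<\infty$, the set $\{\cI_\Delta\le\tau\}$ is the closure of $\{\cI_\Delta<\tau\}$.
\end{prop}

\subsection{Gaussian approximation under four moments}

The off-diagonal summands of $\bM_{p,n}$ have four moments, but the diagonal ones have only two. We therefore truncate the diagonal alone.

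\begin{lemma}\label{couple}
For $p\le n^{1/20}$ there is a coupling of $\bA=\bA_{p,n}$ and $\bW=\bW_p$ with the following property. For each $\ep$ there are $C,\delta>0$ and $K_n\uparrow\infty$ such that
\begin{align}
\Pp(\|\bA-\bW\|>t)&\le Cp\,e^{-K_npt^2}+Cr(p,n)+h_\delta(p,n)&&(t\ge\ep,\ n\text{ large}),\label{c1}\\
\Pp(d(F^{\bA},F^{\bW})>\ep)&\le e^{-K_np^2}+Cr(p,n)&&(p\text{ large}).\label{c2}
\end{align}
\end{lemma}

\begin{proof}
Put $\xi=y^2-1$. Let $\xi'$ be the centred version of $\xi\mathbf 1(|\xi|\le n^{1/20})$, and let $\zeta=\xi-\xi'$. Then $|\zeta|\le3(1+y^2)$ and
\[
\Var\zeta\le\sigma_n^2:=n^{-1}+\E\xi^2\mathbf 1(|\xi|>n^{1/20})\downarrow0 .
\]
For each $k\le n$, form the vector with coordinates $y_{ik}y_{jk}$ $(i<j\le p)$ and $\xi'_{jk}$ $(j\le p)$. These vectors are i.i.d.\ and centred. They have at most $p^2$ coordinates, which are uncorrelated, and their norm has third moment at most $Cp^3n^{1/20}$. Apply Lemma \ref{qyur} with $u=n^{9/20}$. Its parameter satisfies $b\le Cp^5n^{-6/20}\le Cn^{-1/20}$. We obtain
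\[
\bA=\bW+\bD'+\bD''+\mathbf E,\qquad \Pp(\|\mathbf E\|>5n^{-1/20})\le Cn^{-1/30},
\]
where $\bD'$ and $\bD''$ are diagonal. The entries of $\bD'$ are i.i.d.\ centred Gaussians of variance $(\sqrt{\Var\xi'}-\sqrt\kappa)^2/p\le\sigma_n^2/p$. Those of $\bD''$ are the i.i.d.\ sums $(pn)^{-1/2}\sum_k\zeta_{jk}$.

In the notation of Lemma \ref{qfn}, for $t\ge\ep/10$ we have
\begin{equation}\label{fn}
Q(t\sqrt{pn})\le Ce^{-cpt^2/\sigma_n^2}+Ca(pn)/p .
\end{equation}
The second inequality of that lemma gives, for $t\ge\ep$,
\[
\Pp(\|\bD''\|>t/2)\le p\,Q(t\sqrt{pn}/8)^2+pn\,\Pp(|\zeta|>\ep\sqrt{pn}/8).
\]
Since $a$ is bounded, $p\,(a(pn)/p)^2\le Cr(p,n)$. The last term is at most $h_\delta(p,n)$ for small $\delta$ and large $n$. Adding the Gaussian tail of $\bD'$ proves \eqref{c1}.

Now put $\ep'=\ep/10$. By \eqref{fn}, the probability that more than $\ep'p$ entries of $\bD''$ exceed $\ep'$ in modulus is at most
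\[
2^p\big(2Ce^{-cp\ep'^2/\sigma_n^2}\big)^{\ep'p}+2^p\big(2Ca(pn)/p\big)^{\ep'p}.
\]
For large $p$, the first term is at most $e^{-c'p^2/\sigma_n^2}$ and the second is at most $a(pn)/p$. The same bound holds for $\bD'$. Outside these events and the exceptional event for $\mathbf E$, the difference $\bA-\bW$ is a matrix of rank at most $2\ep'p$ plus a matrix of norm at most $3\ep'$. Now \eqref{metric} gives \eqref{c2}.
\end{proof}

\subsection{Upper bounds on boxes}

\begin{lemma}\label{thin}
There are $C,\delta,\eta>0$ such that the following holds for every thin box $(P,N)$ with $N$ large, where $(p,n)$ ranges over the box.

(a) If $\ell\ge0$ and $P+\ell$ is large, then
\[
\Pp\Big(\max_{p,n}\frac{\|\bB_{p,n}\|}{\psi(\ell/p)}>1+4\ep\Big)\le C\big[e^{-(1+\eta)\ell-\eta P}+r(P,N)+h_\delta(P,N)\big].
\]

(b) If $P$ is large, then for every $q\ge1$ and every nonempty set $\cK$ of laws,
\[
\Pp\Big(\max_{p\ge q,\,n}d(F^{\bB_{p,n}},\cK)>3\ep\Big)\le C\Big[\sup_{p\ge q}\Pp\big(d(F^{\bW_p},\cK)>\ep\big)+e^{-K_Nq^2}+r(P,N)\Big].
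\]
\end{lemma}

\begin{proof}
Cut the box into $k^2$ equal cells, with $k=k(\ep)$ large. It suffices to treat one nonempty cell. Let $(p_1,n_1)$ be its largest integer point. In the cell, $p_1/p$ and $n_1/n$ are at most $1+1/k$, and $p/n$ is small.

(a) Put $x=\psi(\ell/p_1)\le\psi(\ell/p)$. If the event occurs at $(p,n)$, then
\[
\|\bM_{p_1,n}\|\ge\|\bM_{p,n}\|>(1+3\ep)x\sqrt{p_1n_1}.
\]
Stop at the first $n$ for which this happens, and choose a unit vector $u$ with $|u^T\bM_{p_1,n}u|=\|\bM_{p_1,n}\|$. Given the first $n$ columns, $u^T(\bM_{p_1,n_1}-\bM_{p_1,n})u$ is centred with variance $(n_1-n)(2+\Delta\|u\|_4^4)\le\bar\kappa n_1$. With probability at least $1/2$, its modulus is thus at most $\sqrt{2\bar\kappa n_1}$. This is below $\ep x\sqrt{p_1n_1}$, because $p_1x^2\ge c(p_1+\ell)$ by \eqref{psi}.

The probability for the cell is therefore at most $2\Pp(\|\bA_{p_1,n_1}\|>(1+2\ep)x)$. Apply Proposition \ref{gauss}(b), and \eqref{c1} with $t=\ep x$. The first term of \eqref{c1} is at most $Ce^{-2(p_1+\ell)}$ for large $N$.

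(b) Stop at the first $n$ at which the event occurs for some $p\ge q$ in the cell. By interlacing and \eqref{metric}, the ESDs of $\bB_{p,n}$ and $\bM_{p_1,n}/\sqrt{p_1n_1}$ are within $\sqrt{p/n}+5/k$ of each other. The conditional mean of $\|\bM_{p_1,n_1}-\bM_{p_1,n}\|_F^2/(p_1^2n_1)$ is at most $\bar\kappa/k$. With probability at least $1/2$, the remaining columns thus move the ESD by at most $\sqrt{2\bar\kappa/k}$. The probability for the cell is then at most $2\Pp(d(F^{\bA_{p_1,n_1}},\cK)>2\ep)$, and \eqref{c2} finishes the proof.
\end{proof}

\begin{lemma}\label{thick}
(a) Almost surely, $d(F^{\bB_{p,n}},\rho_{p/n})\to0$ along all pairs $p\le n$ in thick boxes.

(b) If a family of thick boxes satisfies $\sum h_\delta(P,N)<\infty$ for every $\delta>0$, then almost surely $\limsup\|\bB_{p,n}\|\le2$ along the pairs $p\le n$ in these boxes.
\end{lemma}

\begin{proof}
Pairs in thick boxes satisfy $n\le2p^{21}$.

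(a) By \cite{MP,BY88} and a subsequence argument, $\E d(F^{\bB_{p,n}},\rho_{p/n})\to0$ as $p\to\infty$. Changing one row of $\bY_{p,n}$ changes this distance by at most $2\pi/p$. By the bounded differences inequality, it exceeds $\ep$ with probability at most $e^{-cp}$ for large $p$. This is summable over the pairs in question.

(b) By a diagonal argument, choose $\delta_N\downarrow0$ with $\delta_N\ge1/\log N$ such that $\sum PN\,\Pp(|y|>T)<\infty$, where $T=\delta_N(PN)^{1/4}$. Almost surely, for all but finitely many boxes, no entry of $\bY_{2P,2N}$ exceeds $T$ in modulus.

The mean $m$ and variance $s^2$ of $y\mathbf 1(|y|\le T)$ satisfy $|m|\le CT^{-3}$ and $0\le1-s^2\le CT^{-2}$. Let $\widetilde\bY$ and $\widetilde\bB$ be built from the truncated and standardized entries. By Lemma \ref{qedge} and Borel--Cantelli, $\limsup\|\widetilde\bB_{p,n}\|\le2$ almost surely. In particular, eventually $\|\widetilde\bY_{p,n}\|\le3\sqrt n$, and
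\[
\|\bY_{p,n}-\widetilde\bY_{p,n}\|\le3(1-s)\sqrt n+|m|\sqrt{pn}\le C\delta_N^{-3}P^{-1/2}\to0 .
\]
Hence $\|\bB_{p,n}-\widetilde\bB_{p,n}\|\to0$.
\end{proof}

\subsection{Recurrence of deviations}

Let $(Z,\mathcal J,\beta)$ stand either for $(\lmax,J,1)$, with $z>2$, or for $(\mathrm{ESD},\cI_\Delta,2)$, with $z$ a law.

\begin{lemma}\label{recur}
Let $(p_i,n_i)$ lie in thin boxes $(P_i,N_i)$, with $p_i\to\infty$ and $N_i$ strictly increasing. If $\beta=1$, assume also that these boxes form a sparse family. If $\sum_i\exp(-bp_i^\beta)=\infty$ and $\mathcal J(z)<b$, then almost surely $z$ is a limit point of $Z(\bB_{p_i,n_i})$.
\end{lemma}

\begin{proof}
Fix $L=2^j$ with $j\ge1$. Keep only a residue class of indices modulo $j+1$ on which the series diverges. After relabelling, $m_i:=\lfloor n_i/L\rfloor\ge n_{i-1}$. Write
\[
\bA_{p_i,n_i}=\sqrt{1-m_i/n_i}\;\bA_i'+\sqrt{m_i/n_i}\;\bA_{p_i,m_i},
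\]
where $\bA_i'$ uses the columns $m_i<k\le n_i$ and has the law of $\bA_{p_i,n_i-m_i}$.

The events $E_i=\{\operatorname{dist}(Z(\bA_i'),z)<2\ep\}$ are independent. By Proposition \ref{gauss}(a),(c) and the strict monotonicity of $J$, we have $\Pp(\operatorname{dist}(Z(\bW_p),z)<\ep)\ge2e^{-bp^\beta}$ for large $p$. In Lemma \ref{couple}, the exponential error is eventually below $e^{-bp^\beta}$, and the other errors are summable in $i$ by \eqref{sums}. Hence $\sum\Pp(E_i)=\infty$.

Let $H_i=\{\|\bA_{p_i,m_i}\|\le3\}$. Then $\Pp(H_i)\to1$ by \eqref{c1} and Proposition \ref{gauss}(b), and $H_i$ is independent of $(E_l)_{l\ge i}$. Decomposing according to the last $i\in[i_0,i_1]$ for which $E_i$ occurs gives
\[
\Pp\Big(\bigcup_{i=i_0}^{i_1}(E_i\cap H_i)\Big)\ge\inf_{i\ge i_0}\Pp(H_i)\cdot\Pp\Big(\bigcup_{i=i_0}^{i_1}E_i\Big).
\]
Letting $i_1\to\infty$ and then $i_0\to\infty$ shows that, almost surely, $E_i\cap H_i$ occurs infinitely often. On this event $\operatorname{dist}(Z(\bB_{p_i,n_i}),z)\le2\ep+C_zL^{-1/2}+o(1)$. Finally let $\ep\to0$ and $L\to\infty$ along sequences.
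\end{proof}

Large single entries are a second source of recurrent deviations.

\begin{lemma}\label{big}
Let $\cR$ be a framework with $\log^+w(P)=o(P)$ and $\E V(y^4/K)=\infty$. Then almost surely $\limsup_{\cR}\lmax(\bB_{p,n})\ge\sqrt K/2-4$.
\end{lemma}

\begin{proof}
Choose one $(p,n)\in\cR$ in each box of $\cD$ with $P\ge2$. The index rectangles $[P/2,P)\times[N/2,N)$ are disjoint and have $PN/4$ points. By \eqref{sums} and the second Borel--Cantelli lemma, infinitely many of them contain an entry with $y_{jk}^4>KPN\ge Kpn/4$.

Put $v_{jl}=\min(y_{jl}^2,\sqrt{pn})$. For $p\ge\E y^4$ we have $\sum_{l\le n}\E v_{jl}\ge n-\sqrt{pn}$. The lower tail bound for sums of nonnegative variables gives
\[
\Pp\Big(\min_{j\le p}\sum_{l\le n}v_{jl}<n-2\sqrt{pn}\Big)\le p\,e^{-p/(2\E y^4)},
\]
which is summable over $\cD$. So, infinitely often, some row satisfies $\sum_ly_{jl}^2\ge n+(\sqrt K/2-3)\sqrt{pn}$. The corresponding diagonal entry of $\bB_{p,n}$ is at least $\sqrt K/2-4$.
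\end{proof}

\subsection{Completing the proofs}

\paragraph{Proof of Theorem \ref{th1}.}
For sufficiency in (a), thick boxes are covered by Lemma \ref{thick}(a). For thin boxes use Lemma \ref{thin}(b) with $\cK=\{\rho_0\}$ and $q=P$. The bounds are summable by Proposition \ref{gauss}(d) and \eqref{sums}, because $\sum_Pw(P)e^{-cP^2}<\infty$.

For sufficiency in (b), the assumptions give $\sum_\cD h_\delta<\infty$ for every $\delta$, and $\sum_Pw(P)e^{-\eta P}<\infty$. Lemma \ref{thin}(a) with $\ell=0$ and Lemma \ref{thick}(b) give $\limsup\|\bB_{p,n}\|\le2$. Every $\rho_c$ has density at least $\sqrt{4-x^2}/(8\pi)$, so part (a) forces the extreme eigenvalues to tend to $\pm2$.

For necessity, suppose that $w(P)\ge\exp(cP^\beta)$ for infinitely many $P$, with $\beta=2$ in (a) and $\beta=1$ in (b). For each such $P$, keep the $\lceil w(P)/2\rceil$ boxes with the largest $N$. They have $N\ge2^{w(P)/2-1}$, so they are thin when $P$ is large. Let $P$ increase so fast that the values of $N$ in each group exceed those in earlier groups. The resulting family is sparse.

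Choose a pair of $\cR$ in each of its boxes. Each group contributes at least $1/2$ to $\sum_i\exp(-cp_i^\beta/4)$. By Lemma \ref{recur}, any $z$ with $\mathcal J(z)<c/4$ is almost surely a limit point. Taking $z$ slightly larger than $2$, or a slight dilation of $\rho_0$, rules out convergence. The moment condition is then necessary by Lemma \ref{big} with $K=200$. Under the doubling assumption, finiteness of $\E V(Cy^4)$ does not depend on $C>0$. \qed

\paragraph{Proof of Theorem \ref{th2}.}
Consider any family of boxes with $\sum h_\delta<\infty$ for all $\delta$. We have
\[
\sum_{\text{all boxes}}e^{-(1+\eta)\ell_N-\eta P}<\infty .
\]
Hence Lemma \ref{thin}(a) with $\ell=\ell_N$, together with Lemma \ref{thick}(b), gives
\begin{equation}\label{up}
\limsup\ \|\bB_{p,n}\|/\psi(\ell_n/p)\le1\quad\text{almost surely along the family.}
\end{equation}

(a) The boxes met by $(p(n),n)$ satisfy $P\asymp\ell_N\asymp\ell_{PN}$. They form a sparse family, so \eqref{up} bounds all limit points by $\psi(\tau)$. Since $\log^+w(P)=O(P)$, Theorem \ref{th1}(a) bounds them below by $2$.

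Along $n_i=2^i$ we have $p_i\sim\tau^{-1}\log i$, so $\sum e^{-bp_i}=\infty$ for every $b<\tau$. Lemma \ref{recur} makes every rational in $(2,\psi(\tau))$ a limit point, and the set of limit points is closed. Since $-\bW_p$ has the law of $\bW_p$, the same proof applies to $-\bB_{p,n}$.

(b) For the family of all boxes, $V(t)\asymp t\log t$. If $\E y^4\log^+|y|<\infty$, then \eqref{up} gives the upper bound and part (a) gives the lower bound. Otherwise, apply Lemma \ref{big} with arbitrarily large $K$ to $\cR=\{\sqrt n\le p\le n\}$, on which $\psi(\ell_n/p)\to2$. \qed

\paragraph{Proof of Theorem \ref{th3}.}
Let $\tau<\infty$, and let $\cK=\{\cI_\Delta\le\tau\}$, which is compact. Since the rate function is good, there is $c>0$ such that $\Pp(d(F^{\bW_p},\cK)>\ep)\le e^{-(\tau+c)p^2}$ for large $p$. For each $N$, the sequence $(p(n),n)$ meets boundedly many boxes. Apply Lemma \ref{thin}(b) to them with $q=\min_{N\le n<2N}p(n)$, so that $q^2\sim\ell_N/\tau$. The bounds are summable, and hence $d(F^{\bB_{p,n}},\cK)\to0$ almost surely.

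Conversely, apply Lemma \ref{recur} along $n_i=2^i$ to a countable dense subset of $\{\cI_\Delta<\tau\}$. By Proposition \ref{gauss}(d), all of $\cK$ then consists of limit points.

If $\tau=\infty$, Lemma \ref{recur} applies with every $b$. Centred laws with a bounded, compactly supported density have finite $\cI_\Delta$. They are weakly dense, because a mean can be corrected by a small mass placed far away. \qed

\paragraph{Proof of Theorem \ref{th4}.}
We have
\[
\widehat\bSig_{p,n}-(1+p/n)\bI=(1+p/n)(\bSig_p-\bI)+\sqrt{p/n}\,\bGa_p\bB_{p,n}\bGa_p^T .
\]
Under $H_0$ each $\bGa_p$ is orthogonal, so the first claim is Theorem \ref{th2}(b). In general, put $e=\|\bSig_{p_n}-\bI\|$ and $u=u_{p_n,n}$. By Theorem \ref{th2}(b), the norm of the displayed matrix at $p=p_n$ is at least $e-(1+o(1))(1+e)u$. By \eqref{psi}, $u\to0$. Dividing by $u$ gives the second claim. \qed

\section{Auxiliary lemmas}

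We collect the quoted results, in our normalization.

\begin{lemma}[Yurinskii's coupling; {\cite[Chapter 10, Theorem 10]{Pollard}}]\label{qyur}
Let $v_1,\dots,v_n$ be independent centred vectors in $\mathbb R^m$, let $u>0$, and put $b=mu^{-3}\sum\E|v_k|^3$. Then $\sum v_k$ can be coupled with a centred Gaussian vector $g$ of the same covariance so that $\Pp(|\sum v_k-g|>3u)\le Cb(1+|\log b|)$, where $C$ is absolute.
\end{lemma}

\begin{lemma}\label{qfn}
Let $S_k$ be the partial sums of i.i.d.\ copies of a centred variable $\zeta$ with variance at most $\sigma^2$, and let $Q(x)=\Pp(\max_{k\le n}|S_k|>x)$. Then, with absolute constants,
\[
Q(x)\le Ce^{-cx^2/(n\sigma^2)}+Cn\E\min\{1,|\zeta/x|^3\},\qquad
\Pp(|S_n|>4x)\le Q(x)^2+n\Pp(|\zeta|>x).
\]
\end{lemma}

The first bound is the Fuk--Nagaev inequality \cite[Corollary 1.8]{Nagaev} for the variables truncated at $x$, combined with Etemadi's maximal inequality. Truncation shifts the mean by at most $n\sigma^2/x$, and the bound is trivial unless this is a small fraction of $x$. The second bound is Hoffmann-J{\o}rgensen's inequality \cite[Proposition 6.7]{LT}.

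\begin{lemma}[\cite{BS,CP}]\label{qedge}
Consider a sequence of pairs $p\le n$ with $p\to\infty$. For each pair, let the entries be i.i.d.\ with mean $0$ and variance $1$. Suppose that their fourth moments are uniformly bounded and that the entries are bounded by $o((pn)^{1/4})$. Then $\Pp(\|\bB_{p,n}\|>2+\ep)=o(p^{-k})$ for every $k$.
\end{lemma}

One may assume that $p/n\to c$. For $c>0$ this is \cite[(1.9a), (1.9b)]{BS}, the lower edge being trivial when $c=1$. For $c=0$ it is \cite[Theorem 2]{CP}. That theorem is stated for $\lmax$, but its proof bounds the diagonal in absolute value and the trace of a high even power of the off-diagonal part, so it bounds the norm.

\begin{lemma}[{\cite{BDG}; \cite[Proposition 3.3]{Maida} with \cite[Theorem 6]{GM}}]\label{qtop}
For $\theta\ge0$ and a unit vector $v$, $\lmax(\bG+\theta vv^T)$ satisfies an LDP with speed $p$. The rate function is infinite below $2$, and for $x\ge2$ it equals $I_\theta(x)=I(x)+\theta^2/4-\Lambda(\theta,x)$. Here, with $g(x)=(x-\sqrt{x^2-4})/2$, the limiting spherical integral is
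\[
\Lambda(\theta,x)=\begin{cases}\theta^2/4,&\theta\le g(x),\\[2pt]
\frac12\big[\theta x-\log\theta-\int\log(x-t)\,d\rho_0(t)-1\big],&\theta\ge g(x).\end{cases}
\]
\end{lemma}

\begin{lemma}[{\cite{BAG,GZ}; see \cite[Theorem 2.2]{BGH}}]\label{qbulk}
Let $\bD_p$ be nonrandom diagonal matrices of uniformly bounded norm, with $F^{\bD_p}\to\nu$. Then $F^{\bG+\bD_p}$ satisfies an LDP with speed $p^2$ and a good rate function $\cI(\cdot\,|\,\nu)$ that depends only on $\nu$. Moreover $\cI(\cdot\,|\,\delta_0)=\cI$.
\end{lemma}

\section{Concluding discussion}

In probability, the M-P and Bai--Yin laws need no relation between $p$ and $n$. Almost surely, the bulk needs $p\gg\sqrt{\log\log n}$ if all such sizes are allowed, while the edge needs $p\gg\log\log n$ and an extra logarithmic moment. At both thresholds the limit sets depend on the entries only through the fourth cumulant $\Delta$. We have not treated complex entries, nor the almost sure oscillation of the linear spectral statistics of \cite{Yin} on the scale of their central limit theorem. For frameworks without the doubling property, the exact constant in the moment condition of Theorem \ref{th1}(b) also remains open.

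\appendix

\section{Proof of Proposition \ref{gauss}(a) and (b)}

In both appendices, $\bW=\bW_p$, and $\bD$ is an independent diagonal matrix with i.i.d.\ $N(0,|\Delta|/p)$ entries. Thus $\|\bD\|\to0$ in probability. If $\Delta>0$, then $\bW\overset d=\bG+\bD$. In that case a Gaussian shift and Jensen's inequality give, for nonrandom diagonal $\bD_0$ and large $p$,
\begin{equation}\label{shift}
\Pp(\|\bD-\bD_0\|\le\ep)\ge\tfrac12\exp\big(-p\tr\bD_0^2/(2\Delta)\big).
\end{equation}

\subsection{Part (a) for $\Delta\le0$}

Since $\bG\overset d=\bW+\bD$, we have $\Pp(\lmax(\bW)>x)\le2\Pp(\lmax(\bG)>x-\ep)$ for large $p$.

Conversely, put $s=\sqrt{\kappa/2}$, so that $\bW\overset d=\bG-(1-s)\diag\bG$. The top eigenvector $u$ of $\bG$ is uniform on the sphere, up to sign, and independent of the eigenvalues. It satisfies $\|u\|_4^4\le6/p$ with probability at least $1/2$. Also, $\|\diag\bG\|_F^2\le\sqrt p$ except with probability $e^{-cp^{3/2}}$. When both hold, $|u^T(\diag\bG)u|\le\sqrt6\,p^{-1/4}$. Hence
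\[
\Pp(\lmax(\bW)>x)\ge\tfrac12\Pp(\lmax(\bG)>x+\ep)-e^{-cp^{3/2}}.
\]
Lemma \ref{qtop} with $\theta=0$ proves the claim.

\subsection{The function $J$ for $\Delta>0$}

We show that $J$ is well defined and that
\begin{equation}\label{var}
J(x)=\min_{\theta\ge0}\phi(\theta),\qquad\text{where }\phi(\theta)=\frac{\theta^2}{2\Delta}+I_\theta(x).
\end{equation}
On $[0,g]$, where $g=g(x)$, the function $\phi(\theta)=I(x)+\theta^2/(2\Delta)$ is increasing. Since $\int\log(x-t)\,d\rho_0(t)=x^2/4-I(x)-1/2$, for $\theta\ge g$ we have
\[
\phi(\theta)=\frac{I(x)}2+\frac{x^2}8-\frac{\theta x}2+\frac{\gamma\theta^2}4+\frac{\log\theta}2+\frac14,\qquad
\phi'(\theta)=\frac{\gamma\theta+\theta^{-1}-x}2 .
\]
If $x\le2\sqrt\gamma$, then $\phi$ is strictly increasing and its minimum is $I(x)$. If $x\ge2\sqrt\gamma$, the roots of $\gamma\theta+\theta^{-1}=x$ satisfy $\theta+\theta^{-1}<x$, so they lie in $(g,1/g)$. The larger root is $\theta_x$, and $\phi(\theta_x)=\widetilde I(x)$. The minimum is therefore $\min\{I(x),\widetilde I(x)\}$.

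Differentiating in $x$ gives
\[
\widetilde I'=\tfrac12(g^{-1}-\theta_x)>0,\qquad (I-\widetilde I)'=\tfrac12(\theta_x-g)>0 .
\]
At $x=2\sqrt\gamma$ we have $I<\widetilde I$, because $\phi$ is strictly increasing. At infinity, $I\sim x^2/4$ and $\widetilde I\sim x^2/(2\kappa)$, with $\kappa>2$. This proves that $x_*$ exists and is unique, that $J$ is strictly increasing with a corner at $x_*$, and that \eqref{var} and \eqref{psi} hold.

\subsection{Part (a) for $\Delta>0$}

The lower bound follows from \eqref{shift} with $\bD_0=\theta e_1e_1^T$, Lemma \ref{qtop}, the continuity of $I_\theta$, and \eqref{var}.

For the upper bound, fix an integer $k$ and assume $x-2\ep>2$. Outside an event of probability at most $p^ke^{-kp\ep^2/(2\Delta)}+pe^{-pk^2/(2\Delta)}$, at most $k$ entries of $\bD$ exceed $\ep$ and none exceeds $k$. Let $\theta$ be $\max_jD_{jj}^+$ rounded down to a multiple of $\ep$. It then takes finitely many values, each with probability at most $pe^{-p\theta^2/(2\Delta)}$. Moreover $\bD\preceq\theta\Pi+\ep\bI$ for a coordinate projection $\Pi$ of rank $k$. Now
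\[
\lmax(\bG+\theta\Pi)=\max\{\lmax(\bG+\theta vv^T):\ v=\Pi v,\ |v|=1\}.
\]
Take an $\ep/(2k)$-net of this sphere and use the orthogonal invariance of $\bG$. This gives
\[
\Pp(\lmax(\bW)>x\mid\bD)\le C_{k,\ep}\,\Pp\big(\lmax(\bG+\theta e_1e_1^T)\ge x-2\ep\mid\theta\big).
\]
By Lemma \ref{qtop}, \eqref{var} and the monotonicity of $J$,
\[
\limsup p^{-1}\log\Pp(\lmax(\bW)>x)\le-\min\{J(x-2\ep),\ k\ep^2/(2\Delta)\}.
\]
Let $k\to\infty$ and then $\ep\to0$.

\subsection{Part (b)}

Put $\tau=\ell/p$. We have $\E\|\bW\|\le C_0$, and $\Var(u^T\bW u)\le\bar\kappa/p$ for unit vectors $u$. Gaussian concentration gives $\Pp(\|\bW\|>C_0+t)\le e^{-pt^2/(2\bar\kappa)}$. By \eqref{psi}, there is $\tau_0\ge1$ such that the probability in (b) is at most $e^{-(1+\ep)\ell}$ whenever $\tau\ge\tau_0$. This suffices, because then $\ell\ge p$.

On $[0,\tau_0]$, continuity gives $J((1+\ep)\psi(\tau))\ge\tau+3c$ for some $c>0$. The convergence in (a) is locally uniform, by monotonicity. For large $p$, the probability is therefore at most $2e^{-\ell-2cp}\le2e^{-(1+c/\tau_0)\ell-cp}$. In the remaining cases $p$ and $\ell$ are bounded, and we enlarge $C$. \qed

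\section{Proof of Proposition \ref{gauss}(c) and (d)}

Write $U^\ep$ for the closed $\ep$-neighbourhood of a set $U$ of laws. A chi-square bound gives $\Pp(m_2(F^{\bW})>K)\le e^{-cKp^2}$ for large $K$. So $F^{\bW}$ is exponentially tight, even in the $1$-Wasserstein topology.

\subsection{Part (c) for $\Delta\le0$}

For a matrix $\bA$ put $\bA^\circ=\bA-(p^{-1}\tr\bA)\bI$. With $s=\sqrt{\kappa/2}$, let $\widetilde\bG=\bG^\circ+s(p^{-1}\tr\bG)\bI$. By exponential tightness, the LDP for $F^{\bG}$ holds in the $1$-Wasserstein topology \cite[Corollary 4.2.6]{DZ}, in which $m_1$ is continuous. Also, $\cI(\mu)-m_1(\mu)^2/4$ is invariant under translations. The contraction principle shows that $F^{\widetilde\bG}$ satisfies an LDP with the good rate function
\[
\cI-\frac{m_1^2}4+\frac{m_1^2}{4s^2}=\cI_\Delta .
\]

Comparing covariances gives the two identities
\[
\widetilde\bG\overset d=\bW+\bD^\circ,\qquad \bW\overset d=\widetilde\bG-(1-s)\diag\bG^\circ .
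\]
The first yields $\Pp(F^{\bW}\in U)\le2\Pp(F^{\widetilde\bG}\in U^\ep)$ for large $p$. For the second, condition on the spectrum of $\bG$. The eigenvectors are Haar distributed, so the conditional mean of $p^{-1}\|\diag\bG^\circ\|_F^2$ is $2\|\bG^\circ\|_F^2/(p(p+2))$. This is at most $2p^{-1/2}$ except with probability $e^{-cp^{5/2}}$. By \eqref{metric} and Markov's inequality,
\[
\Pp(F^{\widetilde\bG}\in U)\le2\Pp(F^{\bW}\in U^\ep)+e^{-cp^{5/2}}.
\]
Since $\ep$ is arbitrary and the rate function is good, these two bounds transfer the LDP to $F^{\bW}$.

\subsection{Part (c) for $\Delta>0$}

For finitely supported $\nu$, apply \eqref{shift} and Lemma \ref{qbulk} to bounded diagonal matrices whose ESDs tend to $\nu$. This gives the lower bound on open sets with the function \eqref{Iplus}. That function and its envelope have the same infimum on every open set.

For the upper bound, fix $K$ and an integer $R\ge4K/\ep^2$. Build $\bD_*$ from $\bD$ in three steps. First, set to zero the entries of modulus above $K$. Second, round the others towards zero to $\ep\mathbb Z$. Third, for each nonzero value, of multiplicity $M$ say, put $j=\lfloor RM/p\rfloor$ and set entries to zero until the multiplicity is $\lfloor jp/R\rfloor$. For large $p$, the third step affects at most $\ep p$ entries. So does the first, except with probability $4^pe^{-\ep K^2p^2/(2\Delta)}$. Outside this event, $d(F^{\bG+\bD},F^{\bG+\bD_*})\le8\ep$ by \eqref{metric}.

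Call the family of integers $j$ the type of $\bD_*$. The number of types does not depend on $p$. Each type determines the ESD of $\bD_*$, which tends to a finitely supported law $\nu$. Since $\tr\bD^2\ge\tr\bD_*^2$, a chi-square bound shows that this type has probability at most $\exp(-p^2[m_2(\nu)/(2\Delta)-o(1)])$. Given $\bD$, the law of $F^{\bG+\bD_*}$ depends only on the type. Lemma \ref{qbulk} therefore gives, for compact $U$,
\[
\limsup p^{-2}\log\Pp(F^{\bW}\in U)\le-\min\Big\{\inf_{U^{8\ep}}\cI_\Delta,\ \frac{\ep K^2}{2\Delta}\Big\}.
\]
Let $K\to\infty$ and then $\ep\to0$, using lower semicontinuity. Exponential tightness extends the bound to closed sets and shows that $\cI_\Delta$ is good \cite[Lemma 1.2.18]{DZ}.

\subsection{Part (d)}

By \eqref{metric}, $F^{\bW}$ is a $\sqrt{\bar\kappa}/p$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and Wigner's theorem give the first claim.

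For the second, let $\cI_\Delta(\mu)=\tau$. Then $\Pp(d(F^{\bW},\mu)<\ep)\ge e^{-(\tau+o(1))p^2}$. With $\Phi$ the standard normal distribution function, the Gaussian isoperimetric inequality gives
\[
\Pp(d(F^{\bW},\mu)\le2\ep)\ge\Phi\big(-p\,[\sqrt{2\tau}-\ep/\sqrt{\bar\kappa}+o(1)]\big)\ge e^{-\tau'p^2}
\]
for some $\tau'<\tau$ and all large $p$. By the upper bound in (c), this ball contains a law with $\cI_\Delta<\tau$. Since $\ep$ is arbitrary, the claim follows. \qed

\begin{thebibliography}{99}\small
\bibitem{BS} Z.D. Bai and J.W. Silverstein. CLT for linear spectral statistics of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 32 (2004).
\bibitem{BY88} Z.D. Bai and Y.Q. Yin. Convergence to the semicircle law. \emph{Ann. Probab.} 16 (1988).
\bibitem{BY93} Z.D. Bai and Y.Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Ann. Probab.} 21 (1993).
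\bibitem{BCEHK} Z. Bao, G. Cipolloni, L. Erd\H os, J. Henheik and O. Kolupaiev. Law of fractional logarithm for random matrices. arXiv:2503.18922.
\bibitem{BGH} S. Belinschi, A. Guionnet and J. Huang. Large deviation principles via spherical integrals. arXiv:2004.07117.
\bibitem{BDG} G. Ben Arous, A. Dembo and A. Guionnet. Aging of spherical spin glasses. \emph{Probab. Theory Related Fields} 120 (2001).
\bibitem{BAG} G. Ben Arous and A. Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. \emph{Probab. Theory Related Fields} 108 (1997).
\bibitem{CP} B.B. Chen and G.M. Pan. Convergence of the largest eigenvalue of normalized sample covariance matrices when $p$ and $n$ both tend to infinity with their ratio converging to zero. \emph{Bernoulli} 18 (2012).
\bibitem{CDG} N.A. Cook, R. Ducatez and A. Guionnet. Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices. arXiv:2302.14823.
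\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{GM} A. Guionnet and M. Ma\"ida. A Fourier view on the $R$-transform and related asymptotics of spherical integrals. \emph{J. Funct. Anal.} 222 (2005).
\bibitem{GZ} A. Guionnet and O. Zeitouni. Large deviations asymptotics for spherical integrals. \emph{J. Funct. Anal.} 188 (2002); Addendum, 216 (2004).
\bibitem{HRMS} S.R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.} 49 (2021).
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Maida} M. Ma\"ida. Large deviations for the largest eigenvalue of rank one deformations of Gaussian ensembles. \emph{Electron. J. Probab.} 12 (2007); numbering as in arXiv:math/0609738.
\bibitem{MP} V.A. Marchenko and L.A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1 (1967).
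\bibitem{Nagaev} S.V. Nagaev. Large deviations of sums of independent random variables. \emph{Ann. Probab.} 7 (1979).
\bibitem{PZ} E. Paquette and O. Zeitouni. Extremal eigenvalue correlations in the GUE minor process and a law of fractional logarithm. \emph{Ann. Probab.} 45 (2017).
\bibitem{Pollard} D. Pollard. \emph{A User's Guide to Measure Theoretic Probability}. Cambridge University Press, 2002.
\bibitem{Smythe} R.T. Smythe. Strong laws of large numbers for $r$-dimensional arrays of random variables. \emph{Ann. Probab.} 1 (1973).
\bibitem{Strassen} V. Strassen. An invariance principle for the law of the iterated logarithm. \emph{Z. Wahrsch. Verw. Gebiete} 3 (1964).
\bibitem{Wichura} M.J. Wichura. Some Strassen-type laws of the iterated logarithm for multiparameter stochastic processes with independent increments. \emph{Ann. Probab.} 1 (1973).
\bibitem{Yang} X. Yang. A law of fractional logarithm for nested complex sample covariance matrices. arXiv:2609.27804.
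\bibitem{Yin} Yanqing Yin. Liberating dimension and spectral norm: A universal approach to spectral properties of sample covariance matrices. arXiv preprint, January 2024.
\bibitem{YBK} Y.Q. Yin, Z.D. Bai and P.R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Related Fields} 78 (1988).
\end{thebibliography}

\end{document}
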